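# On self-tuning Hermitian and skew-Hermitian splitting methods with arbitrarily many parameters for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The parameters of Hermitian and skew-Hermitian splitting (HSS) methods are usually taken from a worst-case bound or found by trial. We show that the best choice for each individual problem can be matched up to logarithmic factors, tuning included, even with one parameter per unknown. Consider a saddle point problem of order $N$ with symmetric positive definite leading block and constraints of full rank. Suppose that for some diagonal shift matrix, used in both half-steps, $k$ HSS steps halve every error in the natural norm of the iteration. Without knowing this matrix or $k$, our randomized method reaches relative residual $\varepsilon$ with an expected number
$$O\big(k\,[\log^4\kappa\,\log^3(2N\log\kappa)+\log(1/\varepsilon)]\big)$$
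of shifted solves, in exact arithmetic. Here $\kappa\ge2$ is a given bound for the norms of the leading block, its inverse and the inverse of the whole matrix. The method tunes the shifts and then applies conjugate gradients to the HSS-preconditioned normal equations. Block diagonal shift matrices cost an extra factor equal to the block size. For shifts in a prescribed range, the result extends to every splitting of a nonsingular matrix into two matrices with positive semidefinite symmetric parts.

**Key–Words:** Saddle point problems, Hermitian and skew-Hermitian splitting, optimal parameters, metric selection, randomized algorithm

## 1 Introduction

Our subject is the iterative solution of
$$\mathcal Az\equiv\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}p\\-q\end{pmatrix}\equiv b,\tag{1}$$
with $A\in\mathbb R^{m\times m}$ symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ of rank $n$, and $N=m+n$. These equations characterize the minimizer of $\frac12x^TAx-p^Tx$ subject to $B^Tx=q$. Their many applications are surveyed in [1].

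The HSS iteration of Bai, Golub and Ng [2] was carried over to (1) in [3, 4]. Bai and Golub [5] introduced a second parameter. Pan [6] used four (the 4-GPHSS method), selected them experimentally, and left their determination open. The exact optima in [4, 5, 6] concern one or two parameters, and they rely on preconditioning by $A$ itself, which reduces the problem to blocks of order two. For general matrices one minimizes a bound or a surrogate [2, 7].

One could go much further and give every unknown its own parameter, without changing the sparsity of the shifted systems. The obstacle is tuning, since a grid search takes a number of trials exponential in the number of parameters.

The same question is known as metric selection for the Douglas–Rachford method and ADMM. Ghadimi et al. [8] and Giselsson and Boyd [9] optimize an upper bound for the rate. Adaptive rules include residual balancing [10] and, recently, online scaling [11]. The closest result in aim concerns a different problem. Jambulapati et al. [12] find a nearly optimal diagonal preconditioner for an SPD matrix with about $\kappa_*^{3/2}$ matrix-vector products, where $\kappa_*$ is the optimal condition number. This is the cube of the resulting conjugate gradient bound. We know of no earlier method that tunes arbitrarily many splitting parameters at a cost nearly linear in the best iteration count.

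In this paper we give such a method. We attach to each shift matrix $\Omega$ a number $R(\Omega)$ with three properties.

* HSS with the shift $\Omega$ needs at least $R(\Omega)/4$ steps to halve every error (Lemma 10).
* Conjugate gradients with the same shifted solves needs $O(R(\Omega))$ steps per digit.
* If $R(\Omega)\le\gamma$ for some $\Omega$ in a prescribed range, then a shift matrix with $R\le2\gamma$ can be found with $\gamma$ times a polylogarithmic number of solves, for bounded block size (Theorem 8).

The third property is the main point. The initial value of $R$ may be enormous, so we cannot afford to solve a single system, or to evaluate $R$, at the initial shifts. We minimize instead a convex potential whose gradient can be sampled at a cost proportional to the target $\gamma$, however poor the current shifts are. The result for (1) is Theorem 12.

The comparison includes relaxed HSS. Under a stability assumption it also includes unequal or varying shifts, such as those of 4-GPHSS, with a loss depending on their ratio. It does not include GMRES or shifts of unbounded ratio. The tuned shifts are meant for the accelerated method and need not be good for the plain iteration.

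Several ingredients are borrowed. Convexity of scaled norms goes back to Sezginer and Overton [13]; see [14] for condition numbers. Descent on a smooth potential in the maximum norm is used by Sherman [15], and Frank–Wolfe steps on positive definite matrices by Weber and Sra [16]. The probabilistic truncation of a Chebyshev series follows [17].

## 2 The self-tuning HSS iteration method

Let $\mathcal A\in\mathbb R^{N\times N}$ be nonsingular and
$$\mathcal A=H+S,\qquad H+H^T\succeq0,\qquad S+S^T\succeq0.\tag{2}$$
For (1) we take the symmetric part $H=\operatorname{diag}(A,0)$ and the skew-symmetric part $S$. Condition (2) also covers the classical alternating direction splittings. Given SPD matrices $\Omega$ and $\Lambda$, consider
$$\begin{cases}(\Omega+H)z^{(k+\frac12)}=(\Omega-S)z^{(k)}+b,\\(\Lambda+S)z^{(k+1)}=(\Lambda-H)z^{(k+\frac12)}+b.\end{cases}\tag{3}$$
Its iteration matrix is
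$$M(\Omega,\Lambda)=I-(\Lambda+S)^{-1}(\Lambda+\Omega)(\Omega+H)^{-1}\mathcal A.\tag{4}$$
A *solve* is the solution of one system with $\Omega+H$, $\Omega+S$ or one of their transposes.

We take the shifts from the algebra
$$\mathcal B=\{\operatorname{diag}(Y_1\otimes I_{n_1},\dots,Y_d\otimes I_{n_d}):\ Y_i\in\mathbb R^{\nu_i\times\nu_i}\},\qquad \nu=\max_i\nu_i,$$
where the sizes are fixed and $\sum\nu_in_i=N$. The matrices $\operatorname{diag}(\omega I_m,\tau I_n)$ have $d=2$, $\nu=1$. The diagonal matrices have $d=N$, $\nu=1$. A block diagonal preconditioner $P$, as in [4, 6], is included by first replacing $\mathcal A$ with $P^{-1/2}\mathcal AP^{-1/2}$.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\operatorname{sym}Y=(Y+Y^T)/2$. The orthogonal projection onto $\mathcal B$ in the trace inner product is $\Pi$. For SPD $\Omega$ put $\bar Y=\Omega^{-1/2}Y\Omega^{-1/2}$ and
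$$K=(I-\bar H)(I+\bar H)^{-1},\qquad U=(I-\bar S)(I+\bar S)^{-1},\qquad T=KU.$$
Since $K=2\Omega^{1/2}(\Omega+H)^{-1}\Omega^{1/2}-I$, a product with $K$ or $K^T$ costs one solve. The same holds for $U$. The natural norm of the iteration is
$$\|e\|_\Omega=\|\Omega^{-1/2}(\Omega+S)e\|.$$
The following fact is standard.

**Theorem 1.** (cf. [2, 3]) *Under (2), $\|K\|\le1$ and $\|U\|\le1$. The similarity $\Omega^{-1/2}(\Omega+S)$ carries $M(\Omega,\Omega)$ to $T$. In particular $\|M(\Omega,\Omega)\|_\Omega\le1$.*

Indeed, $\|(I+\bar H)v\|^2-\|(I-\bar H)v\|^2=4v^T\bar Hv\ge0$, and likewise for $\bar S$. Now define
$$X=\tfrac12(I-T)=(I+\bar H)^{-1}\bar{\mathcal A}(I+\bar S)^{-1},\qquad R(\Omega)=\|X^{-1}\|.\tag{5}$$
As $\|X\|\le1$, we have $1\le\operatorname{cond}(X)\le R(\Omega)$. For $L\ge1$ let
$$\mathcal B_L=\{\Omega=\Omega^T\in\mathcal B:\ e^{-L}I\preceq\Omega\preceq e^LI\},\qquad R_L=\min_{\Omega\in\mathcal B_L}R(\Omega).$$

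**Algorithm 2.** *(Tuning of the shifts)* Given $L\ge1$, a target $\gamma\ge1$, an accuracy $\theta\in(0,1]$ and a failure probability $\delta\in(0,\frac18]$, set
$$c=\tfrac12\log(1+\theta),\quad \ell=\Big\lceil\frac2c\log\frac{3NL}\delta\Big\rceil,\quad \eta=\frac c{144\,\ell L^2},\quad \mu=\Big\lceil\frac{48\nu L^2}{c^2}\Big\rceil.$$
Let $g(\lambda)=(1+\gamma^2\lambda)^{-\ell}$, and let $\tilde g$ be its Chebyshev series on $[0,1]$ truncated at degree $\lceil6\ell\gamma\rceil$. Start from $\Omega=I$ and repeat the following steps $\lceil3\ell/\eta\rceil$ times.

1. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_\mu$. Compute $u_i=\tilde g(X^TX)\xi_i$ and $v_i=\tilde g(XX^T)\xi_i$.
2. Compute the blocks of $\Pi\hat\Gamma$, where
$$\hat\Gamma=\frac1{2\mu}\sum_{i=1}^\mu\operatorname{sym}\big(Uu_iu_i^T+K^Tv_iv_i^T\big).$$
3. Put $\Delta=-L\operatorname{sign}(\Pi\hat\Gamma)-\log\Omega$, and replace $\Omega$ by $\Omega^{1/2}e^{\eta\Delta}\Omega^{1/2}$.

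Here sign, log and exp are matrix functions, with $\operatorname{sign}0=0$. They involve only blocks of order at most $\nu$. Step 1 isolates the slowly converging components, and step 2 decides for all parameters at once in which direction they should move.

**Algorithm 3.** *(The self-tuning HSS method)* Given $L\ge1$ and $\varepsilon\in(0,1)$, do the following for $\gamma=1,2,4,\dots$

1. Obtain $\Omega$ from Algorithm 2 with $\theta=1$, $\delta=\frac18$.
2. Put $f=(I+\bar H)^{-1}\Omega^{-1/2}b$. Starting from zero, take $\lceil\gamma(3L+4+\log\frac1\varepsilon)\rceil$ conjugate gradient steps for $X^TXw=X^Tf$.
3. Put $z=\Omega^{-1/2}(I+\bar S)^{-1}w$. Stop if $\|b-\mathcal Az\|\le\varepsilon\|b\|$.

## 3 Convergence analysis

We assume (2) and exact arithmetic throughout. Let $s_1(\Omega)\ge\dots\ge s_N(\Omega)$ be the singular values of $X^{-1}$, so that $s_1=R$. The first lemma shows that a change of the shifts acts on them as a scaling of one fixed matrix.

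**Lemma 4.** *Let $\Omega$ be SPD, $\Delta$ symmetric, and $\Omega(t)=\Omega^{1/2}e^{t\Delta}\Omega^{1/2}$. With bars referring to $\Omega$, put*
$$E_1=\begin{pmatrix}I\\(\bar S+\bar S^T)^{1/2}\\\bar S\end{pmatrix},\quad E_2=\begin{pmatrix}I\\(\bar H+\bar H^T)^{1/2}\\\bar H^T\end{pmatrix},\quad Z=E_1\bar{\mathcal A}^{-1}E_2^T,$$
*and $D=\frac12\operatorname{diag}(\Delta,0,-\Delta)$. The nonzero singular values of $Z_t=e^{tD}Ze^{tD}$ are the numbers $s_j(\Omega(t))$. Consequently*
$$s_j(\Omega(t))\le e^{|t|\|\Delta\|}s_j(\Omega).\tag{6}$$

*Proof.* By (5),
$$X^{-1}=\Omega^{-1/2}(\Omega+S)\mathcal A^{-1}(\Omega+H)\Omega^{-1/2}.\tag{7}$$
Hence the $s_j(\Omega)^2$ are the eigenvalues of
$$\mathcal A^{-T}\big[(\Omega+S)^T\Omega^{-1}(\Omega+S)\big]\mathcal A^{-1}\big[(\Omega+H)\Omega^{-1}(\Omega+H)^T\big].$$
These eigenvalues do not change under a simultaneous congruence of $\Omega,H,S$. To find $s_j(\Omega(t))$ we may therefore substitute $e^{t\Delta},\bar H,\bar S$. The two brackets become
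$$e^{t\Delta}+\bar S+\bar S^T+\bar S^Te^{-t\Delta}\bar S=E_1^Te^{2tD}E_1,$$
$$e^{t\Delta}+\bar H+\bar H^T+\bar He^{-t\Delta}\bar H^T=E_2^Te^{2tD}E_2.$$
A cyclic permutation of the factors gives $Z_t^TZ_t$ and preserves the nonzero eigenvalues. Finally, (6) follows from $\|D\|=\|\Delta\|/2$. □

With the constants of Algorithm 2, define the smooth even functions
$$h(s)=\Big(\frac{s^2}{s^2+\gamma^2}\Big)^{2\ell},\qquad\psi(s)=\int_0^s\frac{h(u)}u\,du,$$
and put
$$\Phi(\Omega)=\sum_j\psi(s_j(\Omega)),\qquad W(\Omega)=\sum_jh(s_j(\Omega)).$$
Note that $h(s)=g(s^{-2})^2\le1$. Singular values far above the target all receive nearly the same weight, so they need not be resolved. For $s>0$,
$$0<\frac{sh'(s)}{h(s)}=\frac{4\ell\gamma^2}{s^2+\gamma^2}\le4\ell.\tag{8}$$
Thus $h(us)\ge u^{4\ell}h(s)$ for $0\le u\le1$, and $\psi(s)\ge h(s)/(4\ell)$.

**Lemma 5.** *In the setting of Lemma 4, let*
$$\Gamma=\tfrac12\operatorname{sym}\big(Ug(X^TX)^2+K^Tg(XX^T)^2\big).$$
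*Then*
$$\sum_j\psi\big(e^cs_j(\Omega(1))\big)\ge\Phi(\Omega)+\operatorname{tr}(\Gamma\Delta)+cW(\Omega).\tag{9}$$
*If $8\ell\eta\|\Delta\|\le1$, then also*
$$\Phi(\Omega(\eta))\le\Phi(\Omega)+\eta\operatorname{tr}(\Gamma\Delta)+8\ell\eta^2\|\Delta\|^2W(\Omega).\tag{10}$$

*Proof.* For $a\in\{0,c\}$ put
$$\hat D=\operatorname{diag}(D,D)+\tfrac a2I,\qquad J_t=e^{t\hat D}\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}e^{t\hat D},\qquad\varphi(t)=\tfrac12\operatorname{tr}\psi(J_t).$$
The nonzero eigenvalues of $J_t$ are $\pm e^{at}s_j(\Omega(t))$, so $\varphi(t)=\sum_j\psi(e^{at}s_j(\Omega(t)))$. Since $J_t'=\hat DJ_t+J_t\hat D$ and $s\psi'(s)=h(s)$,
$$\varphi'(t)=\operatorname{tr}(h(J_t)\hat D).$$

We first evaluate this at $t=0$. The matrices $O_1=E_1(I+\bar S)^{-1}$ and $O_2=E_2(I+\bar H^T)^{-1}$ have orthonormal columns, and $Z=O_1X^{-1}O_2^T$. Therefore
$$h(J_0)=\operatorname{diag}\big(O_1g(X^TX)^2O_1^T,\ O_2g(XX^T)^2O_2^T\big).$$
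The first and third blocks of $O_1$ are $(I+U)/2$ and $(I-U)/2$. Hence $O_1^TDO_1=\frac12\operatorname{sym}(\Delta U)$. In the same way $O_2^TDO_2=\frac12\operatorname{sym}(\Delta K^T)$. It follows that
$$\varphi'(0)=\operatorname{tr}(\Gamma\Delta)+aW(\Omega).$$

Next, write all matrices in an orthonormal eigenbasis of $J_t$, with eigenvalues $\lambda_i$. By the Daleckii–Krein formula [18, Chapter V], the $(i,j)$ entry of $\frac d{dt}h(J_t)$ is $h[\lambda_i,\lambda_j](J_t')_{ij}$, where $h[\cdot,\cdot]$ is the divided difference. Thus
$$\varphi''(t)=\sum_{i,j}w_{ij}\hat D_{ij}^2,\qquad w_{ij}=(\lambda_i+\lambda_j)\,h[\lambda_i,\lambda_j].$$
Because $h(s)$ is an increasing function of $s^2$, every $w_{ij}$ is nonnegative. So $\varphi$ is convex, and $\varphi(1)\ge\varphi(0)+\varphi'(0)$ with $a=c$ is (9).

For an upper bound, let $|\lambda_j|\le|\lambda_i|$ and $\lambda_i\ne0$, and put $u=\lambda_j/\lambda_i$. If $u\le0$, then $w_{ij}\le h(\lambda_i)$. If $0<u<1$, then (8) gives
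$$w_{ij}\le\frac{1+u}{1-u}\,(1-u^{4\ell})\,h(\lambda_i)\le8\ell\,h(\lambda_i).$$
By continuity and symmetry, $w_{ij}\le8\ell(h(\lambda_i)+h(\lambda_j))$ in all cases. For $a=0$ we obtain
$$\varphi''(t)\le16\ell\|\hat D\|^2\operatorname{tr}h(J_t)=8\ell\|\Delta\|^2W(\Omega(t)).$$
For $0\le t\le\eta$, (6) and (8) give $W(\Omega(t))\le e^{4\ell\eta\|\Delta\|}W(\Omega)\le2W(\Omega)$. Taylor's formula now yields (10). □

The next two lemmas show that $\hat\Gamma$ approximates the gradient $\Gamma$ well enough.

**Lemma 6.** *On $[0,1]$ we have $|\tilde g|\le1$ and $|g-\tilde g|\le16^{-\ell}$.*

*Proof.* Let $\zeta=e^{-2u}$, where $\sinh u=1/\gamma$. Then $4\zeta/(1-\zeta)^2=\gamma^2$, and $u\ge(\log2)/\gamma$ because $\gamma\ge1$. For $\lambda=\sin^2(\phi/2)$,
$$g(\lambda)=\Big|\frac{1-\zeta}{1-\zeta e^{i\phi}}\Big|^{2\ell}=\mathbb E\cos\big((\chi-\chi')\phi\big).$$
Here $\chi,\chi'$ are independent nonnegative integer random variables with generating function $((1-\zeta)/(1-\zeta z))^\ell$. The Chebyshev coefficients of $g$ in the variable $\cos\phi=1-2\lambda$ are therefore the probabilities $\mathbb P(|\chi-\chi'|=j)$. This proves $|\tilde g|\le1$. By Markov's inequality, truncation at degree $k$ causes an error of at most
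$$2\,\mathbb P(\chi>k)\le2\zeta^{k/2}\,\mathbb E\zeta^{-\chi/2}=2e^{-ku}(1+\sqrt\zeta)^\ell\le2^{\ell+1-k/\gamma}.$$
For $k\ge6\ell\gamma$ this is at most $16^{-\ell}$. □

**Lemma 7.** *For fixed $\Omega$,*
$$\mathbb E\max_{V=V^T\in\mathcal B,\ \|V\|\le1}\operatorname{tr}\big(V(\Gamma-\hat\Gamma)\big)\le\sqrt{3\nu/\mu}\;W(\Omega)+4N\,16^{-\ell}.$$

*Proof.* Let $y$ be any centered Gaussian vector, with parts $y_1,\dots,y_d$ corresponding to the blocks of $\mathcal B$. Arrange $y_i$ as a $\nu_i\times n_i$ matrix $Q_i$. The $i$th block of $\Pi(yy^T)$ is $n_i^{-1}Q_iQ_i^T\otimes I_{n_i}$. Moreover,
$$\mathbb E\|Q_iQ_i^T\|_F^2\le\mathbb E\|y_i\|^4\le3(\mathbb E\|y_i\|^2)^2.$$
For a matrix $Q$ of order $\nu_i$ we have $\|n_i^{-1}Q\otimes I_{n_i}\|_*=\|Q\|_*\le\sqrt\nu\|Q\|_F$. Sum over the blocks. The mean of $\mu$ independent copies of $\Pi(yy^T)$ then deviates from its expectation by at most $\sqrt{3\nu/\mu}\;\mathbb E\|y\|^2$, in expected nuclear norm.

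Now $\operatorname{sym}(Uuu^T)=y_+y_+^T-y_-y_-^T$ with $y_\pm=(u\pm Uu)/2$, and $\|y_+\|^2+\|y_-\|^2\le\|u\|^2$. The same holds for $K^T$ and $v$. By Lemma 6, $|g^2-\tilde g^2|\le2\cdot16^{-\ell}$. Hence $\mathbb E\|u_i\|^2$ and $\mathbb E\|v_i\|^2$ are at most $W(\Omega)+2N16^{-\ell}$, and
$$\mathbb E\|\Pi(\hat\Gamma-\mathbb E\hat\Gamma)\|_*\le\sqrt{3\nu/\mu}\,\big(W(\Omega)+2N16^{-\ell}\big).$$
Also $\|\mathbb E\hat\Gamma-\Gamma\|_*\le2N16^{-\ell}$. The lemma follows, since $\mu\ge3\nu$. □

**Theorem 8.** *Under (2), all iterates of Algorithm 2 lie in $\mathcal B_{L+1}$. The algorithm uses $O(\theta^{-3}L^2\log^2(NL/\delta))$ shift matrices and*
$$O\big(\gamma\,\nu\,\theta^{-6}L^4\log^3(NL/\delta)\big)$$
*solves. If $R_L\le\gamma$, then with probability at least $1-\delta$ its output satisfies $R(\Omega)\le(1+\theta)\gamma$.*

*Proof.* There are $\lceil3\ell/\eta\rceil$ updates, and each takes $O(\mu\ell\gamma)$ solves. This gives the counts.

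*Range of the iterates.* Suppose $\Omega\in\mathcal B_{L+1}$, and let $\Omega^+$ be the next iterate. Then $\|\Delta\|\le3L$, so $\eta\|\Delta\|^2\le1$ and $8\ell\eta\|\Delta\|\le1$. From $e^t\le1+t+t^2$ for $|t|\le1$, and from $\Delta\preceq LI-\log\Omega$, we get
$$e^{\eta\Delta}\preceq I+\eta\big((L+1)I-\log\Omega\big)\preceq e^{\eta(L+1)}\Omega^{-\eta}.$$
Hence $\Omega^+\preceq e^{\eta(L+1)}\Omega^{1-\eta}\preceq e^{L+1}I$. The same argument with $\Omega^{-1}$ and $-\Delta$ bounds $(\Omega^+)^{-1}$. So $\Omega^+\in\mathcal B_{L+1}$.

*Descent.* Choose $\Omega_*\in\mathcal B_L$ with $R(\Omega_*)\le\gamma$, and put $\psi_0=\psi(e^c\gamma)$. The choice of $\ell$ ensures $L\le2^\ell$ and $32\ell\le2^\ell$. Therefore
$$\psi_0\ge\frac{h(\gamma)}{4\ell}=\frac{4^{-\ell}}{4\ell}\ge8L\,16^{-\ell}.\tag{11}$$
Let $\Delta_*=\log(\Omega^{-1/2}\Omega_*\Omega^{-1/2})\in\mathcal B$. Applying (9) to $\Delta_*$ gives
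$$\operatorname{tr}(\Gamma\Delta_*)\le N\psi_0-\Phi(\Omega)-cW(\Omega).\tag{12}$$

We have $e^{-L}\Omega^{-1}\preceq e^{\Delta_*}\preceq e^L\Omega^{-1}$, and the logarithm is operator monotone [18, Chapter V]. Thus $V_*=\Delta_*+\log\Omega$ has norm at most $L$. Among symmetric matrices in $\mathcal B$ of norm at most $L$, the matrix $V=-L\operatorname{sign}(\Pi\hat\Gamma)$ minimizes $\operatorname{tr}(\hat\Gamma V)$. Since $\Delta-\Delta_*=V-V_*$,
$$\operatorname{tr}(\Gamma\Delta)\le\operatorname{tr}(\Gamma\Delta_*)+\operatorname{tr}\big((\Gamma-\hat\Gamma)(V-V_*)\big).$$
Here $\|V-V_*\|\le2L$. By Lemma 7, the choice of $\mu$ and (11), the conditional expectation of the last term is at most $\frac c2W(\Omega)+N\psi_0$.

The quadratic term in (10) is at most $72\ell\eta^2L^2W(\Omega)=\eta\frac c2W(\Omega)$. When we combine these bounds with (10) and (12), the terms containing $W$ cancel:
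$$\mathbb E[\Phi(\Omega^+)\mid\Omega]\le(1-\eta)\Phi(\Omega)+2\eta N\psi_0.\tag{13}$$

*Conclusion.* By (6), $R(I)\le e^L\gamma$. Using $h\le1$ and (11), we find
$$\Phi(I)\le N(\psi_0+L)\le e^{3\ell}N\psi_0.$$
So (13) gives $\mathbb E\Phi(\Omega)\le3N\psi_0$ for the output. Since $e^{2c}\le2$, the quotient in (8) is at least $4\ell/5$ for $s\le e^{2c}\gamma$. Consequently
$$\psi(e^{2c}\gamma)=\int_0^{e^c\gamma}\frac{h(e^cu)}u\,du\ge e^{4c\ell/5}\psi_0\ge\frac{3N\psi_0}\delta.$$
If $R(\Omega)>(1+\theta)\gamma=e^{2c}\gamma$, then $\Phi(\Omega)$ exceeds this number. By Markov's inequality, that event has probability at most $\delta$. □

**Theorem 9.** *Assume (2) and $\|H\|\le e^L$. Algorithm 3 stops with probability one, and its expected number of solves, tuning included, is*
$$O\big(R_L\,[\nu L^4\log^3(2NL)+\log(1/\varepsilon)]\big).$$
*The implied constant is absolute.*

*Proof.* With $Q=\Omega^{1/2}(I+\bar H)$ we have $b=Qf$ and $b-\mathcal Az=Q(f-Xw)$. Since $\Omega\in\mathcal B_{L+1}$,
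$$\operatorname{cond}(Q)\le e^{L+1}(1+e^{2L+1})\le e^{3L+3}.$$
After $j$ steps, the standard conjugate gradient estimate gives
$$\|f-Xw\|\le2\Big(\frac{R(\Omega)-1}{R(\Omega)+1}\Big)^j\|f\|\le2e^{-2j/R(\Omega)}\|f\|.$$
The stopping test is therefore passed whenever $R(\Omega)\le2\gamma$.

Let $\gamma_0<2R_L$ be the first target with $\gamma_0\ge R_L$. By Theorem 8, the stage with target $2^i\gamma_0$ is reached with probability at most $8^{-i}$. A stage with target $\gamma$ costs $O(\gamma[\nu L^4\log^3(2NL)+\log(1/\varepsilon)])$ solves. Summing the two geometric series, below and above $\gamma_0$, proves the bound. □

We now compare $R$ with the number of steps that (3) takes on the same matrix.

**Lemma 10.** *Assume (2), and let $\Omega$ be SPD.*

*(a) Let $\pi$ be a polynomial of degree at most $k$ with $\pi(1)=1$ and $|\pi|\le C$ on the unit disc. If $\|\pi(M(\Omega,\Omega))\|_\Omega\le\frac12$, then $R(\Omega)\le4Ck$.*

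*(b) Let $M_j=M(\Omega_j,\Lambda_j)$, where all $\Omega_j,\Lambda_j$ lie between $r^{-1}\Omega$ and $r\Omega$. Suppose that $\|M_k\cdots M_{j+1}\|_\Omega\le C$ for $1\le j\le k$, and that $\|M_k\cdots M_1\|_\Omega\le\frac12$. Then $R(\Omega)\le4r^3Ck$.*

*Proof.* (a) Write $1-\pi(z)=(1-z)\pi_1(z)$. On the unit disc, $|\pi_1|\le\max|\pi'|\le Ck$ by Bernstein's inequality. As $T$ is a contraction, von Neumann's inequality gives $\|\pi_1(T)\|\le Ck$. Now use $X^{-1}=2\pi_1(T)(I-\pi(T))^{-1}$.

(b) Let $T_j$ be the image of $M_j$ under the similarity of Theorem 1. By (4),
$$I-T_j=\big[(I+\bar S)(\bar\Lambda_j+\bar S)^{-1}\big](\bar\Lambda_j+\bar\Omega_j)\big[(\bar\Omega_j+\bar H)^{-1}(I+\bar H)\big]X.$$
The first bracket equals $I+(I-\bar\Lambda_j)(\bar\Lambda_j+\bar S)^{-1}$, and $\|\bar\Lambda_j^{1/2}(\bar\Lambda_j+\bar S)^{-1}\bar\Lambda_j^{1/2}\|\le1$. Its norm is therefore at most $1+(r^{1/2}-r^{-1/2})r^{1/2}=r$. The second bracket has the same bound. Take a unit vector $v$ with $\|Xv\|=1/R(\Omega)$. Then
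$$\tfrac12\le\|v-T_k\cdots T_1v\|=\Big\|\sum_{j=1}^kT_k\cdots T_{j+1}(I-T_j)v\Big\|\le\frac{2r^3Ck}{R(\Omega)}.\qquad\square$$

Part (a) with $C=1$ covers plain HSS and every sequence of relaxation factors in $[0,1]$. Stability in (b) is not automatic. For example, when $m>n$ the 4-GPHSS matrix has the eigenvalue $\omega(\alpha-1)/(\alpha(\omega+1))$ [6, Lemma 4]. This is below $-1$ for small $\alpha$, so the convergence statement [6, Theorem 6] needs a further restriction.

For saddle point problems, the restriction to $\mathcal B_L$ can be removed. Write $\Sigma=B^TA^{-1}B$, $F=A^{-1}B\Sigma^{-1}$, and
$$Y=B\Sigma^{-1}B^T,\qquad G=A^{-1}-A^{-1}YA^{-1}.$$
Then $0\preceq Y\preceq A$, $0\preceq G\preceq A^{-1}$, and
$$\mathcal A^{-1}=\begin{pmatrix}G&-F\\F^T&\Sigma^{-1}\end{pmatrix},\qquad\mathcal A^{-1}H=\begin{pmatrix}GA&0\\F^TA&0\end{pmatrix},$$
$$S\mathcal A^{-1}=\begin{pmatrix}I-AG&AF\\0&I\end{pmatrix},\qquad S\mathcal A^{-1}H=\begin{pmatrix}Y&0\\0&0\end{pmatrix}.$$
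Expanding (7) gives
$$\begin{aligned}X^{-1}={}&\Omega^{\frac12}\mathcal A^{-1}\Omega^{\frac12}+\Omega^{\frac12}\mathcal A^{-1}H\Omega^{-\frac12}\\&+\Omega^{-\frac12}S\mathcal A^{-1}\Omega^{\frac12}+\Omega^{-\frac12}S\mathcal A^{-1}H\Omega^{-\frac12}.\end{aligned}\tag{14}$$
The four terms are the corner blocks of $Z$ in Lemma 4, so each has norm at most $R(\Omega)$. For $\Omega=\operatorname{diag}(\Omega_x,\Omega_y)$ this implies
$$\max\big\{\|\Omega_x^{\frac12}G\Omega_x^{\frac12}\|,\ \|\Omega_x^{-\frac12}Y\Omega_x^{-\frac12}\|,\ \|\Omega_x^{\frac12}GA\Omega_x^{-\frac12}\|\big\}\le R(\Omega).\tag{15}$$

**Lemma 11.** *Consider (1), and assume that no block of $\mathcal B$ contains both $x$- and $y$-variables. Let $\kappa\ge\max\{2,\|A\|,\|A^{-1}\|,\|\mathcal A^{-1}\|\}$ and $L=5\log\kappa$. Then $R_L\le22R(\Omega)$ for every SPD $\Omega\in\mathcal B$.*

*Proof.* Write $R=R(\Omega)\ge1$, and put
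$$\Theta=\big((\Omega_x+\kappa^{-1}I)^{-1}+\kappa^{-1}I\big)^{-1},\qquad\Omega'=\operatorname{diag}(\Theta,\kappa^{-5}I).$$
Then
$$\Theta\preceq\Omega_x+\kappa^{-1}I,\qquad\Theta^{-1}\preceq\Omega_x^{-1}+\kappa^{-1}I,\qquad(2\kappa)^{-1}I\preceq\Theta\preceq\kappa I.$$
In particular $\Omega'\in\mathcal B_L$. We bound the blocks of (14) for $\Omega'$.

By (15), $\|\Theta^{1/2}G\Theta^{1/2}\|=\|G^{1/2}\Theta G^{1/2}\|\le R+1\le2R$. Likewise $\|\Theta^{-1/2}Y\Theta^{-1/2}\|\le2R$. Next we use $GA=I-A^{-1}Y$, $\|G^{1/2}A\|^2\le\kappa$ and $\|A^{-1}Y^{1/2}\|^2\le\kappa$:
$$\begin{aligned}\|\Theta^{\frac12}GA\Theta^{-\frac12}\|&\le\|\Omega_x^{\frac12}GA\Omega_x^{-\frac12}\|+\kappa^{-\frac12}\|\Omega_x^{\frac12}GA\|+\kappa^{-\frac12}\|(I-A^{-1}Y)\Theta^{-\frac12}\|\\&\le R+\sqrt R+\sqrt2+\sqrt{2R}\le5R.\end{aligned}$$
By transposition, $\|\Theta^{-1/2}(I-AG)\Theta^{1/2}\|\le6R$. The four leading blocks thus contribute at most $15R$.

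Six other blocks remain. As $\|F\|,\|\Sigma^{-1}\|\le\kappa$, the three in the first term of (14) have norm at most $1$. The two containing $F^TA$ and $AF$ have norm at most $\sqrt2$. The last is $I$. Altogether $R(\Omega')\le15R+7\le22R$. □

**Theorem 12.** *Consider (1), with $\mathcal B$, $\kappa$ and $L$ as in Lemma 11. Suppose that some SPD matrix $\Omega\in\mathcal B$, with no restriction on its range, satisfies*
$$\|M(\Omega,\Omega)^k\|_\Omega\le\tfrac12.$$
*Algorithm 3, which is given neither $\Omega$ nor $k$, returns $z$ with $\|b-\mathcal Az\|\le\varepsilon\|b\|$ after an expected number*
$$O\big(k\,[\nu\log^4\kappa\,\log^3(2N\log\kappa)+\log(1/\varepsilon)]\big)$$
*of solves. The implied constant is absolute. If $\Omega$ satisfies instead the hypothesis of Lemma 10(a) or 10(b), the bound holds with $k$ replaced by $Ck$ or $r^3Ck$, respectively.*

*Proof.* We have $\|H\|\le\kappa\le e^L$, so Theorem 9 applies. Lemma 11 gives $R_L\le22R(\Omega)$, and Lemma 10 bounds $R(\Omega)$. □

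For two parameters, the same formulas give a nearly optimal choice in closed form, with no commutativity assumption on $A$ and $BB^T$.

**Corollary 13.** *Consider (1) with $m>n$, and let $\omega^*=\sqrt{\|Y\|/\|G\|}$. Then*
$$\lim_{\tau\to0}R(\operatorname{diag}(\omega^*I_m,\tau I_n))\le5\inf_{\omega,\tau>0}R(\operatorname{diag}(\omega I_m,\tau I_n)).$$

*Proof.* By (15), $R\ge\max\{1,\omega\|G\|,\|Y\|/\omega,\|GA\|\}$, and $\omega^*$ minimizes this maximum. As $\tau\to0$, (14) tends to $\operatorname{diag}(\omega G+GA+I-AG+Y/\omega,\ I)$. Its norm is at most five times the maximum. □

## 4 Examples

The following two examples can be checked by hand.

**Example 1.** *The gain from tuning is unbounded.* For $a>1$ let
$$A_0=\frac12\begin{pmatrix}a+1&a-1\\a-1&a+1\end{pmatrix},\qquad A=\operatorname{diag}(A_0,A_0),\qquad B=\begin{pmatrix}I_2\\0\end{pmatrix}.$$
The eigenvalues of $A_0$ are $1$ and $a$. No diagonal scaling lowers its condition number, because equal diagonal entries minimize $\operatorname{tr}^2/\det$. Thus $\Omega_x=\omega I$ is both the Jacobi scaling of $A$ and a diagonal scaling of minimal condition number. Here $G=\operatorname{diag}(0,A_0^{-1})$ and $Y=\operatorname{diag}(A_0,0)$. By (15), every such choice has
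$$R\ge\max\{\omega,a/\omega\}\ge\sqrt a.$$

Now take $\Omega=\operatorname{diag}(aI_2,I_2,a^{-1}I_2)$. On the two unconstrained variables, $X^{-1}=I+A_0^{-1}$ has norm $2$. On the other variables, $\|\bar{\mathcal A}^{-1}\|\le2$, $\|I+\bar H\|\le2$ and $\|I+\bar S\|=\sqrt2$. Hence $R(\Omega)<6$, and Algorithm 3 with diagonal shifts has a cost polylogarithmic in $a$. Plain HSS has spectral radius at least $(\sqrt a-1)/(\sqrt a+1)$ for every diagonal $\Omega$, as its action on the unconstrained variables shows.

**Example 2.** *The linear dependence on $R$ is necessary.* We use a chain construction of the kind familiar from [19]. Let $N$ be even, $\gamma\ge4$ and $\sigma=1-2/\gamma$. Define
$$Ue_{2j-1}=e_{2j},\quad Ue_{2j}=-e_{2j-1}\qquad(1\le j\le N/2),$$
$$Ke_{2j}=\sigma e_{2j+1},\quad Ke_{2j+1}=\sigma e_{2j}\qquad(1\le j<N/2),$$
and $Ke_1=Ke_N=0$. For $\Omega=I$, these are the matrices $K,U$ belonging to the SPD matrix $H=(I-K)(I+K)^{-1}$ and the skew-symmetric matrix $S=-U$. Since $\|T\|\le\sigma$, we have $R(I)\le\gamma$. For $b=e_1$ the solution is
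$$z=\tfrac12(I+U)(I-T)^{-1}(I+K)e_1=\tfrac12\sum_{j=0}^{N/2-1}\sigma^j(e_{2j+1}+e_{2j+2}).$$

Consider any method that builds its iterates from $b$ by linear combinations, diagonal scalings, products with $H$ or $S$, and solves with diagonal shifts. Each product or solve extends the support by at most one index. After $k$ of them, the squared relative error is at least $\sigma^{k+2}-\sigma^N$. If $\sigma^N\le\varepsilon^2$, relative error $\varepsilon$ therefore requires
$$k+2\ge\frac\gamma4\log\frac1{2\varepsilon^2},$$
even when the shifts are supplied free of charge. The matrix $T$ is nilpotent here. So for general splittings (2), the spectral radius cannot replace the step count as the standard of comparison.

The constants in Algorithm 2 were chosen to keep the proof short and are too large for practical use. No numerical tests have been made. It remains open how far the logarithmic factors can be reduced, and whether shifts $\Omega\ne\Lambda$ of unbounded ratio can be matched at a similar cost.
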